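# Telling cross-talk from heterogeneity in superimposed signals: A model-free sum rule and applications to ion channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the sum of an unknown number of two-state signals can reveal whether they act independently, cooperatively or competitively, even when they are neither identical nor Markovian. Our tool is a linear identity, the sum rule. It holds for every superposition of independent stationary two-state signals, whatever their number, amplitudes and memory, and it survives coloured Gaussian noise. For reciprocally coupled emitters with arbitrary finite kinetic schemes, an index derived from the rule has the sign of the interaction at short lags. For reversible schemes it follows that the three types of gating never produce the same law, at any sampling rate. We also determine all sum-dependent Markov chains that obey the rule, and construct a finite-sample test of independence that detects weak coupling at the parametric rate, up to a logarithm. An example shows that three independent channels can produce fitted parameters close to those reported as competitive gating in ryanodine receptors.

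## 1 Introduction

### 1.1 Motivation

Many experiments record only the sum of several two-state signals, while the scientific question is whether these signals influence each other. Jula Vanegas et al. (2024) introduced vector norm dependent (VND) Markov chains for this purpose. In their model the emitters are exchangeable, each has two states, and its switching probabilities depend on the number of active emitters. They recover these probabilities from the sum and read cooperation or competition from their ordering.

This answers the question within the model. Outside the model, switching rates can vary with the level of the sum without any interaction. If one emitter is usually active and the others rarely are, then a first activation is fast and a second is slow, just as under competition. It is therefore natural to ask whether the type of interaction is still a property of the observed law when the emitters may differ, may have memory, and are unknown in number.

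### 1.2 Ion channel ensembles

All three difficulties arise for ion channels. A channel typically has several open and closed conformations, so its current is not Markovian. Channels in one membrane can differ greatly in activity (Porta et al., 2012). Their number is hard to infer: in the ryanodine receptor (RyR2) recordings of Jula Vanegas et al. (2024), at most three channels were open at once, whereas a separate experiment indicated fifteen. Competitive gating of these receptors is reported there and in Requadt and Li (2026). Rios (2026) reviews the continuing debate on their coupling.

### 1.3 Contribution of this paper

Let $(Y_n)_{n\in\mathbb Z}$ be a noisy superposition of independent stationary two-state signals. Theorem 2.3 states that

$$
\sum_{j\in\mathbb Z}\mathbb E\big[\phi(Y_0,Y_s)\,(Y_{js-1}-Y_{js+1})\big]=0 \tag{1}
$$

for every lag $s\ge3$ and every antisymmetric $\phi$. No parameter of the signals or the noise appears in this identity.

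Our main result, Theorem 2.7, is that the violation of (1) identifies the type of interaction. It covers any number of non-identical multi-state emitters, coupled reciprocally through an arbitrary network and with arbitrary strength. There is no genericity assumption. For pair interactions, Theorem 2.8 shows that a single fourth-order statistic detects all competitive couplings and all weak cooperative ones at short lags.

Theorem 2.9 removes the sign condition for sum-dependent chains. Among them only the uncoupled chains obey (1), apart from one explicit family with two emitters. Section 3 gives a test whose finite-sample level is uniform over the number and kinetics of the emitters, given variance and mixing bounds. Section 4 returns to the RyR2 estimates.

### 1.4 Literature review

Superpositions of independent channels were studied by Yeo et al. (1989) and Fredkin and Rice (1991). Dabrowski and McDonald (1992) give a goodness-of-fit test for an unknown number of independent channels of a few types. Parametric models of interaction include those of Chung and Kennedy (1996) and Ball et al. (1997).

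Closest to our work are Jula Vanegas et al. (2024), its noise-robust extension by Requadt et al. (2024), and Requadt and Li (2026). The last paper introduces sum-dependent Markov chains, a continuous-time counterpart of the VND model, and develops a cooperativity index and a test. All three assume permutation invariance and a Markovian sum. We need neither.

Model-free constraints are known for the distribution of a single count, through the factorization of its generating polynomial or the signs of its factorial cumulants; see Klich (2026) and Zöllner et al. (2026). They can miss competition entirely. For example, the sum of two identical competing channels has the same marginal law as the sum of two unequal independent ones.

Antisymmetric statistics are a classical way to detect irreversibility in channel noise (Steinberg, 1986). Our proof of (1) combines them with the projection method of Hájek (1968). The resulting identity, which we have not seen elsewhere, detects interaction in reversible systems too.

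## 2 Theoretical framework

### 2.1 Setup

All processes are strictly stationary. We begin with the null hypothesis.

**Definition 2.1 (Independent ensemble).** Let $V^{(0)},\dots,V^{(\ell)}$ be independent real processes indexed by $\mathbb Z$. Suppose that $V^{(0)}$ is Gaussian, possibly constant, and that each of the others takes at most two values. Put $Z=\sum_iV^{(i)}$. A square integrable process $Y$ is an *independent ensemble* if

$$Y_n=e(Z_n,\eta_n),\qquad \mathbb E\,e(z,\eta_0)=z\quad\text{for all }z,$$

where the $\eta_n$ are i.i.d. and independent of the $V^{(i)}$.

The number $\ell$, the levels of each signal and the laws of the signals are arbitrary. The map $e$ allows additional white noise whose distribution depends on the level, as in the usual hidden Markov models. If $Y$ is an independent ensemble, so is $(Y_{mn})_n$ for every $m\in\mathbb N$.

For an integer $s\ge3$ write

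$$D^Y=Y_s-Y_0,\qquad \nabla_jY=Y_{js-1}-Y_{js+1}.$$

A series $\sum_jc_j$ over $\mathbb Z$ is understood as $\lim_{z\uparrow1}\sum_jz^{|j|}c_j$. This is the ordinary sum when the series converges absolutely.

### 2.2 The sum rule

**Definition 2.2 (Defect).** Let $\phi(x,y)=-\phi(y,x)$ and $\mathbb E\phi(Y_0,Y_s)^2<\infty$. The *defect* of $Y$ is

$$\Xi^Y_s(\phi)=\sum_j\mathbb E[\phi(Y_0,Y_s)\nabla_jY].$$

If $\phi(x,y)=\psi(y-x)$ with $\psi$ odd, we write $\Xi^Y_s[\psi]$.

The next result is proven in Appendix A.1. It needs no mixing or ergodicity.

**Theorem 2.3 (Sum rule).** *For every independent ensemble and every $s\geq 3$, the pair $(Y_0,Y_s)$ is exchangeable, and $\Xi^Y_s(\phi)=0$ for every $\phi$ as in Definition 2.2.*

The reason is that an antisymmetric function on $\{0,1\}^2$ is a multiple of $y-x$. Each emitter therefore sees $\phi(Y_0,Y_s)$ as a multiple of its own increment, and the series telescopes.

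### 2.3 Coupled networks

Let $L=\{1,\dots,\ell\}$ with $\ell\ge2$. Emitter $i$ has an irreducible generator $G_i$ on a finite set, its *kinetic scheme*. This set is split into non-empty classes of closed and open states. A jump within a class is called *silent*. For a joint state $x$, let $A(x)\subseteq L$ be the set of open emitters.

**Definition 2.4 (Network).** Given real functions $U^+,U^-$ on the subsets of $L$, set

$$a_i(A)=e^{U^+(A\cup i)-U^+(A)}\quad(i\notin A),\qquad b_i(A)=e^{U^-(A\setminus i)-U^-(A)}\quad(i\in A).$$

The *network* is the stationary continuous-time chain $X(t)$ in which one emitter moves at a time. Emitter $i$ jumps from $x_i$ to $y_i$ at rate $G_i(x_i,y_i)$, multiplied by $a_i(A(x))$ for an opening, by $b_i(A(x))$ for a closing, and by $1$ for a silent jump. The network is *reversible* if all $G_i$ are reversible.

A *recording* with sampling interval $\Delta>0$ is

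$$Y_n=\nu S_n+\xi_n,\qquad S_n=|A(X(n\Delta))|,\qquad \nu\ne0.$$

The *background* $\xi$ is independent of $X$ and has the form of $Z$ in Definition 2.1.

Thus the background may contain a baseline, coloured Gaussian noise and further independent signals of any amplitudes. The potentials $U^\pm$ express reciprocity: the product of the factors along a succession of openings, or of closings, does not depend on their order.

**Example 2.5.**

(a) A *pair network* has $U^\pm(A)=\sum_{\{i,j\}\subseteq A}J^\pm_{ij}$. Couplings of this type are standard in models of RyR clusters (Groff and Smith, 2008).

(b) In a *sum-dependent chain* (Requadt and Li, 2026), each emitter has two states. When $k$ emitters are open, a closed one opens at rate $\lambda_k>0$ and an open one closes at rate $\mu_k>0$. This is a network in which $U^\pm(A)$ depends only on $|A|$.

**Definition 2.6 (Types of interaction).** A network is *uncoupled* if all functions $a_i,b_i$ are constant. It is *cooperative* if it is not uncoupled and

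$$a_i(A)\ge a_i(\emptyset),\qquad b_i(A)\ge b_i(L)$$

wherever these are defined. It is *competitive* if it is not uncoupled and the reverse inequalities hold.

Recordings of uncoupled networks are independent ensembles. The two coupled classes contain the fully positively and the fully negatively cooperative chains of Requadt and Li (2026), respectively. A pair network with non-zero couplings is cooperative if all $J^\pm_{ij}\ge0$, and competitive if all $J^\pm_{ij}\le0$.

### 2.4 Identifiability of the type of interaction

Write $\mathbb E_\theta[\,\cdot\,]=\mathbb E[e^{\theta D^Y}\,\cdot\,]/\mathbb E[e^{\theta D^Y}]$ and define the *cross-talk index*

$$\mathcal I_s=\lim_{\theta\to\infty}\sum_j\big(\mathbb E_\theta[\nabla_jY]-\mathbb E_{-\theta}[\nabla_jY]\big).$$

It depends only on the law of $Y$. If $D^Y$ is symmetric, the series equals

$$2\,\Xi^Y_s[\sinh(\theta\,\cdot)]\big/\mathbb E\cosh(\theta D^Y), \tag{2}$$

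so the index is a normalized defect. The following two theorems are proven in Appendices A.2 and A.3.

**Theorem 2.7 (Trichotomy).**

1. *Every independent ensemble with finite exponential moments has $\mathcal I_s=0$.*
2. *For every recording of a network, $\mathcal I_s$ exists and does not depend on the background. If $s\ge\ell(\ell+1)/2$, then*
$$\mathcal I_s=c\,\Delta+O(\Delta^2)\qquad(\Delta\to0),$$
*with $c>0$ for cooperative and $c<0$ for competitive networks.*
3. *Fix any $\Delta>0$. The following sets of laws are pairwise disjoint:*
   - *the laws of independent ensembles;*
   - *the laws of recordings of reversible cooperative networks;*
   - *the laws of recordings of reversible competitive networks.*

In part 3, the systems being compared may differ in their numbers of emitters, kinetic schemes, couplings, amplitudes and backgrounds.

The limit $\theta\to\infty$ selects windows in which all emitters switch, and such windows are rare. For pair networks, windows with two switches suffice.

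**Theorem 2.8 (Pair networks).** *Fix the kinetic schemes and numbers $J_{ij}^\pm\ge0$, not all zero. Consider a recording, with Gaussian background, of the pair network with couplings $\epsilon J^\pm$. Let $\psi(d)=d^3$, or $\psi(d)=-\sin(\theta d)$ with $0<\theta<\pi/|\nu|$.*

1. *For every $\epsilon<0$, we have $\Xi^Y_3[\psi]<0$ for all sufficiently small $\Delta$.*
2. *There are $\epsilon_0,\Delta_0>0$ such that, for each $0<\Delta\le\Delta_0$,*
$$\inf_{0<|\epsilon|\le\epsilon_0}\Xi^Y_3[\psi]/\epsilon>0 .$$

### 2.5 Sum-dependent and vector norm dependent chains

For sum-dependent chains we solve the sum rule completely, with no condition on signs or on the sampling interval. Proofs are in Appendix A.4.

**Theorem 2.9 (Characterization).** *Let $S$ be the sum process of a sum-dependent chain, sampled at any interval $\Delta>0$. The following statements are equivalent:*

1. *$\Xi^S_s(\phi)=0$ for all $s\ge3$ and all antisymmetric $\phi$.*
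2. *The chain is uncoupled, or $\ell=2$ and $2\lambda_0=\lambda_1+\mu_1=2\mu_2$.*

In the exceptional family $\lambda_1-\lambda_0=-(\mu_1-\mu_2)$, so its members are neither cooperative nor competitive.

In a VND chain, the emitters switch in discrete time, independently given the current state, with probabilities that depend on the number $k$ of open emitters.

**Corollary 2.10.** *Suppose the rates $\lambda_k,\mu_k$ do not satisfy statement 2. Consider the stationary VND chain with opening probabilities $\delta\lambda_k$ and closing probabilities $\delta\mu_k$. For all but finitely many $\delta$ that put these probabilities in $(0,1)$, its sum does not have the law of an independent ensemble.*

**Remark 2.11.** Both results persist in a hidden Markov model whose emission laws are linearly independent and have means affine in the level, with slope $\nu\neq0$. This includes Gaussian emissions with level-dependent variances. Indeed, there are bounded functions $g_k$ with $\mathbb E[g_k(Y_n)\mid S_n=j]=\mathbf 1\{j=k\}$. The function $\tilde\phi(x,y)=\sum_{j,k}\phi(j,k)g_j(x)g_k(y)$ then satisfies $\Xi^Y_s(\tilde\phi)=\nu\,\Xi_s^S(\phi)$.

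## 3 Estimation and testing

### 3.1 A test of independence

Let $\rho(n)$ be the maximal correlation between square integrable functions of $(Y_k)_{k\le0}$ and of $(Y_k)_{k\ge n}$. Fix $\sigma>0$, $M\ge1$ and $\gamma\in(0,1)$. Let $\mathcal M$ be the class of stationary processes with

$$\operatorname{Var}Y_0\le\sigma^2,\qquad \rho(n)\le M\gamma^n\quad(n\ge1).$$

The maximal correlation of a collection of independent pairs is the largest of the individual ones (Witsenhausen, 1975). An independent ensemble therefore satisfies the mixing bound as soon as each $V^{(i)}$ does, however large $\ell$ is.

Suppose we observe $Y_1,\dots,Y_K$. Choose an antisymmetric $\phi$ with $|\phi|\le1$ and put

$$N=\Big\lceil\frac{\log K}{\log(1/\gamma)}\Big\rceil,\qquad w=2Ns+3,\qquad R=\frac M{1-\gamma}.$$

Assume $K\ge w$. Let $\widehat\Xi$ be the average of the $K-w+1$ observable values of

$$\Phi_k=\phi(Y_k,Y_{k+s})\sum_{|j|\le N}(Y_{k+js-1}-Y_{k+js+1}),$$

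and set

$$\tau_K^2=\frac{8\sigma^2R(2N+1)(w+R)}{K-w+1}+16\sigma^2R^2\gamma^{2N+2}.$$

Then $\tau_K=O(K^{-1/2}\log K)$. Computing $\widehat\Xi$ involves no model fit and no estimate of $\ell$. The proofs for this section are in Appendix B.

**Theorem 3.1.** *For every $Y\in\mathcal M$ we have $\mathbb E(\widehat\Xi-\Xi^Y_s(\phi))^2\le\tau_K^2$. Consider the test that rejects when $|\widehat\Xi|>\tau_K/\sqrt\alpha$.*

1. *It rejects with probability at most $\alpha$ for every independent ensemble in $\mathcal M$.*
2. *If $Y\in\mathcal M$ and $|\Xi^Y_s(\phi)|>2\tau_K/\sqrt\alpha$, then with probability at least $1-\alpha$ it rejects and $\widehat\Xi$ has the sign of $\Xi^Y_s(\phi)$.*

### 3.2 Detection of weak coupling

**Corollary 3.2.** *Take the setting of Theorem 2.8(2), with white Gaussian noise and fixed $\Delta\le\Delta_0$. The recordings with $|\epsilon|\le\epsilon_0$ lie in a common class $\mathcal M$. Use $s=3$ and $\phi(x,y)=-\sin(\theta(y-x))$. There is a constant $C$ such that, for large $K$, the test rejects and returns the sign of $\epsilon$ with probability at least $1-\alpha$ whenever*

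$$C K^{-1/2}\log K\le|\epsilon|\le\epsilon_0 .$$

*Conversely, if $\epsilon=o(K^{-1/2})$, every level $\alpha$ test has asymptotic power at most $\alpha$. This holds even for a test that knows all other parameters and observes each emitter in continuous time.*

Observing only the sum and leaving the emitters unspecified thus costs at most a logarithm in the rate. The constant $C$ depends on the network and on $\Delta$.

## 4 Application to ion channels

Suppose a sum-dependent chain is fitted to a long, noise-free, continuous record of an arbitrary network. Let $p_k$ be the stationary probability of level $k$, and $f_k$ the frequency of jumps from $k$ to $k+1$. The maximum likelihood estimates are jump counts divided by exposure times, so they converge to

$$\lambda_k=\frac{f_k}{(\ell-k)p_k},\qquad \mu_{k+1}=\frac{f_k}{(k+1)p_{k+1}} .$$

Take three *independent* two-state channels. Let their opening rates be $(0.0226,\,0.001,\,0.001)$ and their closing rates $(0.0072,\,0.12,\,0.12)$, per sampling interval. The table compares the resulting limits with the switching probabilities that Jula Vanegas et al. (2024, Table 2) estimate from their first data set.

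| | $\lambda_0$ | $\lambda_0/\lambda_1$ | $\lambda_0/\lambda_2$ | $\mu_1$ | $\mu_2/\mu_1$ | $\mu_3/\mu_1$ |
|---|---|---|---|---|---|---|
| RyR2, data set 1 | 0.0082 | 7.8 | 10.6 | 0.0078 | 8.1 | 7.1 |
| Independent channels | 0.0082 | 7.8 | 8.0 | 0.0078 | 8.2 | 10.6 |

We chose the rates to match the four entries that do not involve the rarely visited level 3. The fitted chain is fully negatively cooperative. By continuity it remains so after a weak *cooperative* coupling is added, so the fit can even report the wrong sign.

This does not show that the recorded channels were independent. It shows that the fitted ratios alone cannot decide the matter. The sum rule separates the two explanations: it holds for the independent channels by Theorem 2.3, and fails for the fitted sum-dependent chain by Theorem 2.9.

## 5 Discussion and Outlook

Heterogeneity, memory and an unknown number of emitters can distort a parametric fit. They cannot produce a violation of the sum rule, and in reversible networks they cannot make cooperation, independence and competition indistinguishable.

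The sign results require a common amplitude within the network and reciprocal coupling of the gating transitions. They do not cover a driver channel that influences others without being influenced itself. Theorem 2.7 is an identifiability statement, and estimating its index for large $\ell$ may require very long records. For the simpler statistics of Theorem 2.8 we make no claim about the sign under strong cooperation.

The test assumes known variance and mixing bounds, and we have not applied it to experimental data. For that purpose the main open issue is analogue filtering. A filtered channel current is no longer two-valued, so (1) need not hold exactly, and the resulting bias has to be controlled.

## Appendix A Proofs of Section 2

### A.1 Proof of Section 2.2

**Lemma A.1.** *Every square integrable stationary process $V$ satisfies $\sum_j\mathbb E[D^V\nabla_jV]=0$.*

*Proof.* Put $u_j=\operatorname{Cov}(V_0,\nabla_jV)$. By stationarity the $j$th term is $u_{j-1}-u_j$. The spectral representation of the autocovariance gives $u_j=\int e^{ijs\omega}m(d\omega)$ for a finite complex measure $m$. Hence

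$$\sum_jz^{|j|}(u_{j-1}-u_j)=\int\sum_j\big(z^{|j+1|}-z^{|j|}\big)e^{ijs\omega}\,m(d\omega).$$

The integrand is bounded by $2$. It equals $(e^{-is\omega}-1)(1-z^2)/|1-ze^{is\omega}|^2$, which tends to zero for every $\omega$ as $z\uparrow1$. Dominated convergence finishes the proof. ∎

**Lemma A.2.** *Let $V$ be stationary and either Gaussian or at most two-valued. Then $(V_0,V_s)$ is exchangeable. If $f$ is antisymmetric and $f(V_0,V_s)$ is square integrable, there is a constant $c$ with*

$$\mathbb E[f(V_0,V_s)V_n]=c\,\mathbb E[D^VV_n]\qquad\text{for all }n.$$

*Proof.* Suppose $V$ takes the values $v\ne v'$. The events $\{V_0=v,V_s=v'\}$ and $\{V_0=v',V_s=v\}$ both have probability $\mathbb P(V_0=v)-\mathbb P(V_0=V_s=v)$. Moreover, $f(V_0,V_s)=cD^V$ with $c=f(v,v')/(v'-v)$.

In the Gaussian case exchangeability is clear. If $D^V=0$ almost surely, then $f(V_0,V_s)=0$. Otherwise $D^V$ and $V_0+V_s$ are independent, so

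$$\mathbb E[V_n\mid V_0,V_s]=\frac{\mathbb E[D^VV_n]}{\mathbb E[(D^V)^2]}\,D^V+\text{an affine function of }V_0+V_s .$$

The last term is orthogonal to $f(V_0,V_s)$ by exchangeability. ∎

*Proof of Theorem 2.3.* Exchangeability follows from Lemma A.2 and independence. Fix $i$ and put $Z'=Z-V^{(i)}$. Then

$$\mathbb E[\phi(Y_0,Y_s)\mid V^{(i)}]=f_i(V_0^{(i)},V^{(i)}_s),\qquad f_i(v,v')=\mathbb E\,\phi\big(e(v+Z'_0,\eta_0),e(v'+Z'_s,\eta_s)\big).$$

Since $(Z'_0,\eta_0)$ and $(Z'_s,\eta_s)$ are exchangeable, $f_i$ is antisymmetric. The times $js\pm1$ differ from $0$ and $s$, so integrating out $\eta_{js\pm1}$ replaces $\nabla_jY$ by $\nabla_jZ$. Lemma A.2 now gives

$$\mathbb E[\phi(Y_0,Y_s)\nabla_jY]=\sum_{i=0}^\ell\mathbb E\big[f_i(V_0^{(i)},V_s^{(i)})\nabla_jV^{(i)}\big]=\sum_{i=0}^\ell c_i\,\mathbb E\big[D^{V^{(i)}}\nabla_jV^{(i)}\big],$$

with $c_i$ not depending on $j$. Sum over $j$ and apply Lemma A.1. ∎

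### A.2 Auxiliary results for Section 2.4

We first reduce the series to a single window. Define

$$F_s(p)=\frac{p-p^{s-1}}{1-p^s},\qquad\text{so that}\qquad F_s(e^z)=\frac{\sinh((s-2)z/2)}{\sinh(sz/2)}=\frac{s-2}s+O(z^2). \tag{3}$$

**Lemma A.3.** *Let $(X_n)$ be a stationary finite Markov chain with strictly positive transition matrix $P$, and let $P^*$ be the transition matrix of its time reversal. Let $S_n=S(X_n)$ and $f=S-\mathbb ES_0$. Put $h=F_s(P)f$ and $h^*=F_s(P^*)f$, where the operators act on centred functions. For every function $\phi$,*

$$\sum_j\mathbb E[\phi(S_0,S_s)\nabla_jS]=\mathbb E\big[\phi(S_0,S_s)\{S_{s-1}-S_1+h^*(X_0)-h(X_s)\}\big], \tag{4}$$

*and the series converges absolutely.*

*Proof.* We may replace $S$ by $f$ in $\nabla_jS$. On centred functions, $P$ and $P^*$ have spectral radius less than one. Given $X_0,\dots,X_s$, the terms at times after $s$ have total conditional mean

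$$\sum_{m\ge0}(P^{ms+s-1}-P^{ms+1})f(X_s)=-h(X_s).$$

The terms at negative times give $h^*(X_0)$ in the same way. The remaining terms are $S_{s-1}-S_1$. ∎

Now let $X$ be a network with generator $G$ and stationary law $\pi$. Let $q(x)=-G(x,x)$ be its exit rate. For $1\le r\le\ell$ put

$$\Gamma_r^\pm=\pm\sum_j\mathbb E[\mathbf 1\{D^S=\pm r\}\nabla_jS],\qquad\Gamma_r=\Gamma_r^++\Gamma_r^- .$$

Interchanging "open" and "closed" gives the *flipped* network. Its potentials are $A\mapsto U^\mp(L\setminus A)$ and its sum is $\ell-S$. Flipping preserves the classes of Definition 2.6, exchanges the roles of $a_i$ and $b_i$, and exchanges $\Gamma_r^+$ and $\Gamma_r^-$. It therefore suffices to expand $\Gamma_r^+$.

Let $\mathcal P_r$ be the set of pairs of states $(x,y)$ that differ in exactly $r$ coordinates, each closed in $x$ and open in $y$. Write $L'$ for the set of these coordinates. For $B\subseteq L'$, let $x^B$ agree with $y$ on $B$ and with $x$ elsewhere. Define

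$$W(x,y)=\pi(x)\,e^{U^+(A(y))-U^+(A(x))}\prod_{i\in L'}G_i(x_i,y_i),$$

$$\bar q_{x,y}(p)=\sum_{B\subseteq L'}p^{|B|}(1-p)^{r-|B|}\,q(x^B).$$

Finally, let $\zeta(t)=\mathbf 1\{1<t\le s-1\}-(s-2)/s$ on $[0,s]$. This function has integral zero and is symmetric about $s/2$ almost everywhere, so it is orthogonal to all affine functions.

**Proposition A.4.** *As $\Delta\to0$,*

$$\Gamma_r^+=s^r\Delta^{r+1}\sum_{(x,y)\in\mathcal P_r}W(x,y)\int_0^s\zeta(t)\,\bar q_{x,y}(t/s)\,dt+O(\Delta^{r+2}). \tag{5}$$

*Proof.* Apply Lemma A.3 with $P=e^{\Delta G}$. By (3), both $h$ and $h^*$ equal $\frac{s-2}sf+O(\Delta^2)$. Since $\mathbb P(D^S=r)=O(\Delta^r)$, we obtain

$$\Gamma_r^+=\mathbb E[\mathbf 1\{D^S=r\}\,T]+O(\Delta^{r+2}),\qquad T=S_{s-1}-S_1-\tfrac{s-2}sD^S .$$

Paths with at least $r+2$ jumps in $[0,s\Delta]$ have probability $O(\Delta^{r+2})$. Every other path with $D^S=r$ consists of $r$ openings of distinct emitters and at most one silent jump. If the openings occur at times $\Delta u_i$, then $T=\sum_i\zeta(u_i)$.

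*Paths with one silent jump.* Fix the sequence of states visited by each emitter. The product of the jump rates does not depend on how the jumps are interleaved, because the opening factors telescope. Up to a factor $1+O(\Delta)$, the rescaled jump times therefore have a constant density of order $\Delta^{r+1}$ on their range. Integrating out the time of the silent jump gives a factor $s$, $u_i$ or $s-u_i$. Each of these is orthogonal to $T$ on $[0,s]^r$. These paths contribute $O(\Delta^{r+2})$.

*Paths without a silent jump.* Fix the endpoints $(x,y)\in\mathcal P_r$ and put $B(t)=\{i\in L':u_i\le t\}$. The density of $(u_i)_{i\in L'}$ is

$$\Delta^rW(x,y)\exp\Big(-\Delta\int_0^sq(x^{B(t)})\,dt\Big).$$

Expand the exponential. Its constant term contributes zero. Its linear term contributes

$$-s^r\Delta^{r+1}W(x,y)\int_0^s\sum_{i\in L'}\mathbb E\big[\zeta(u_i)\,q(x^{B(t)})\big]\,dt,$$

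where now the $u_i$ are independent and uniform on $[0,s]$. Put $\bar\zeta(t)=\int_0^t\zeta$. The expectations of $\zeta(u_i)\mathbf 1\{u_i\le t\}$ and $\zeta(u_i)\mathbf 1\{u_i>t\}$ are $\bar\zeta(t)/s$ and $-\bar\zeta(t)/s$. Thus the integrand equals

$$\frac{\bar\zeta(t)}s\sum_{i\in L'}\mathbb E\big[q(x^{B(t)\cup i})-q(x^{B(t)\setminus i})\big]=\bar\zeta(t)\,\frac d{dt}\,\bar q_{x,y}(t/s).$$

Integration by parts, with $\bar\zeta(0)=\bar\zeta(s)=0$, gives (5). ∎

**Lemma A.5.** *If $1\le m\le r-1$ and $s\ge r(r+1)/2$, then*

$$\int_0^s\zeta(t)\,(t/s)^m(1-t/s)^{r-m}\,dt>0 .$$

*Proof.* Let $u$ be the $(m+1)$st smallest of $r+1$ independent uniform points in $[0,1]$. Its density is proportional to $p^m(1-p)^{r-m}$. The integral is therefore a positive multiple of

$$2/s-\mathbb P(u\le1/s)-\mathbb P(u>1-1/s).$$

Each of the two events forces at least two points into a fixed interval of length $1/s$. By the union bound, which is strict because $r+1\ge3$, each has probability less than $\binom{r+1}2s^{-2}\le1/s$. ∎

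### A.3 Proofs of Section 2.4

*Proof of Theorem 2.7.* Part 1 follows from (2) and Theorem 2.3.

*Part 2.* The quantity $\mathbb E_\theta[\nabla_jY]$ is additive over independent summands of $Y$. By (2) and Theorem 2.3, the background contributes zero to the series for each $\theta$. For the summand $\nu S$, the two tilted laws concentrate on the events $D^S=\pm\ell$ as $\theta\to\infty$. Since $D^S$ takes finitely many values,

$$\mathcal I_s=|\nu|\left(\frac{\Gamma_\ell^+}{\mathbb P(D^S=\ell)}+\frac{\Gamma_\ell^-}{\mathbb P(D^S=-\ell)}\right). \tag{6}$$

Irreducibility of the $G_i$ gives a pair in $\mathcal P_\ell$ with $W>0$. Hence $\mathbb P(D^S=\ell)$ is a positive multiple of $\Delta^\ell$ up to $O(\Delta^{\ell+1})$. By flipping, so is $\mathbb P(D^S=-\ell)$.

Fix $(x,y)\in\mathcal P_\ell$ with $W(x,y)>0$. Let $k_i(z)$ be the total $G_i$-rate from the state $z$ into the other class. Then $k_i(x_i)\ge G_i(x_i,y_i)>0$ for all $i$. The exit rate $q(x^B)$ is an affine function of the indicator vector of $B$, plus

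$$g(B)=\sum_{i\notin B}k_i(x_i)\{a_i(B)-a_i(\emptyset)\}+\sum_{i\in B}k_i(y_i)\{b_i(B)-b_i(L)\}.$$

The affine part adds an affine function to $\bar q_{x,y}$, which $\zeta$ annihilates. Also $g(\emptyset)=g(L)=0$. By Lemma A.5, the integral in (5) is therefore a linear combination of the remaining values $g(B)$ with strictly positive coefficients.

In a cooperative network $g\ge0$, and $g\not\equiv0$ if some $a_i$ is non-constant. So the coefficient of $\Delta^{\ell+1}$ in $\Gamma^+_\ell$ is non-negative, and it is positive if some $a_i$ is non-constant. By flipping, the same holds for $\Gamma_\ell^-$ with $b_i$ in place of $a_i$. At least one of these functions is non-constant, so (6) gives $c>0$. In a competitive network all signs are reversed.

*Part 3.* If each $G_i$ is reversible with respect to $\pi_i$, then $G$ satisfies detailed balance with respect to

$$e^{U^+(A(x))+U^-(A(x))}\prod_i\pi_i(x_i).$$

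Thus $G$ is diagonalizable with real spectrum. By (4) and (6), the index $\mathcal I_s(t)$ at sampling interval $t>0$ is then a ratio of finite sums $\sum_kc_ke^{\omega_kt}$ with real $c_k,\omega_k$, and the denominator does not vanish. By Rolle's theorem, such a sum has finitely many real zeros unless it vanishes identically.

The law of $Y$ determines $\mathcal I_s(m\Delta)$ for every $m\in\mathbb N$, by subsampling. If recordings of two reversible networks have the same law, their functions $\mathcal I_s(\cdot)$ therefore agree at infinitely many points, and hence everywhere. Choose $s$ large enough for both networks. Part 2 then excludes that one is cooperative and the other competitive.

If a recording of a reversible network has the law of an independent ensemble, then $\mathcal I_s(m\Delta)=0$ for all $m$, by part 1. Hence $\mathcal I_s(\cdot)\equiv0$. By part 2, the network is neither cooperative nor competitive. ∎

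*Proof of Theorem 2.8.* Throughout, $s=3$.

*Step 1: Removing the noise.* Since $\xi$ is Gaussian, $\mathbb E[\nabla_j\xi\mid S,D^\xi]$ equals $D^\xi\,\mathbb E[D^\xi\nabla_j\xi]$ times a constant not depending on $j$. By Lemma A.1, the terms $\nabla_j\xi$ contribute nothing to the defect. Put $\bar\psi(d)=\mathbb E\psi(\nu d+D^\xi)$, which is odd. Then $\Xi^Y_3[\psi]=\nu\sum_r\bar\psi(r)\Gamma_r$. Lemma A.1 applied to $S$ gives $\sum_rr\Gamma_r=0$, so

$$\Xi_3^Y[\psi]=\sum_{r=2}^\ell\nu\{\bar\psi(r)-r\bar\psi(1)\}\,\Gamma_r . \tag{7}$$

For the cubic, the coefficients are $\nu^4(r^3-r)$. For the sine, they are $\nu(r\sin\theta\nu-\sin r\theta\nu)$ times the positive number $\mathbb E\cos(\theta D^\xi)$. In both cases the coefficient of $\Gamma_2$ is positive. By (5) and flipping,

$$\Gamma_2=c(\epsilon)\Delta^3+O(\Delta^4),\qquad \Gamma_r=O(\Delta^4)\quad(r\ge3).$$

*Step 2: The sign of $c(\epsilon)$.* Let $(x,y)\in\mathcal P_2$, $L'=\{i,j\}$ and $A=A(x)$. Up to an affine function, $\bar q_{x,y}(p)$ equals $-p(1-p)\,Q(x,y)$, where

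$$Q(x,y)=q(x)-q(x^{\{i\}})-q(x^{\{j\}})+q(y).$$

By Lemma A.5, the contribution of $\Gamma_2^+$ to $c(\epsilon)$ is a negative multiple of $\sum W(x,y)Q(x,y)$. Silent jumps cancel in $Q$. Emitter $i$ contributes

$$k_i(x_i)a_i(A)\big(1-e^{\epsilon J^+_{ij}}\big)+k_i(y_i)b_i(A\cup i)\big(e^{-\epsilon J^-_{ij}}-1\big), \tag{8}$$

and emitter $j$ contributes the analogous term. Any other emitter $m$ contributes

$$k_m(x_m)a_m(A)\big(1-e^{\epsilon J_{mi}^+}\big)\big(1-e^{\epsilon J^+_{mj}}\big)\quad\text{or}\quad k_m(x_m)b_m(A)\big(1-e^{-\epsilon J_{mi}^-}\big)\big(1-e^{-\epsilon J^-_{mj}}\big), \tag{9}$$

according to whether it is closed or open. The same formulas hold for the flipped network, with $J^+$ and $J^-$ exchanged.

For $\epsilon<0$, all terms (8) and (9) are non-negative. The term (8) is positive when $W(x,y)>0$ and $J_{ij}^+>0$, and this occurs in the network or in its flip. Hence $c(\epsilon)<0$, which proves part 1.

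As $\epsilon\to0$, the terms (9) are $O(\epsilon^2)$. The terms (8) vanish at $0$ and have non-positive derivative there, negative in the case just described. Hence $c(0)=0$ and $c'(0)>0$.

*Step 3: Uniformity.* By (3) and (4), each $\Gamma_r$ extends analytically to a neighbourhood of $(\Delta,\epsilon)=(0,0)$. It vanishes at $\epsilon=0$ by Theorem 2.3, and it is $O(\Delta^{r+1})$ by (5). It is therefore divisible by $\epsilon\Delta^{r+1}$. This gives

$$\Gamma_2=\epsilon\Delta^3\{c'(0)+O(|\epsilon|+\Delta)\},\qquad \Gamma_r=O(|\epsilon|\Delta^4)\quad(r\ge3).$$

Part 2 follows from (7). ∎

### A.4 Proofs of Section 2.5

*Proof of Theorem 2.9.* The sum is a birth-death chain. In this proof $G$ and $\pi$ denote its generator and stationary law. The matrix $H=\operatorname{diag}(\pi)^{1/2}G\operatorname{diag}(\pi)^{-1/2}$ is symmetric and tridiagonal, with

$$H_{kk}=-q_k,\qquad H_{k,k+1}=w_k=\sqrt{v_k},$$

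$$q_k=(\ell-k)\lambda_k+k\mu_k,\qquad v_k=(\ell-k)(k+1)\lambda_k\mu_{k+1}.$$

Set $v_{-1}=v_\ell=0$. The eigenvalues $0=\omega_0>\dots>\omega_\ell$ of $H$ are simple. Let $e_0=\sqrt\pi,e_1,\dots,e_\ell$ be orthonormal eigenvectors.

*Step 1: Matrix form of the sum rule.* Put $P=e^{\Delta H}$ and $\Lambda_0=\operatorname{diag}(0,\dots,\ell)$. Let $\Lambda^{(s)}$ be the diagonal matrix of the function $h=h^*$ from Lemma A.3. By (4),

$$\Xi^S_s(\phi)=\sum_{j,k}\phi(j,k)\sqrt{\pi_j\pi_k}\,\big(P^{s-1}\Lambda_0P-P\Lambda_0P^{s-1}+\Lambda^{(s)}P^s-P^s\Lambda^{(s)}\big)_{jk}.$$

The matrix in parentheses is antisymmetric. So the defect vanishes for all antisymmetric $\phi$ if and only if this matrix is zero. In the eigenbasis, this says

$$\langle e_m,\Lambda^{(s)}e_n\rangle=F_s\big(e^{-\Delta|\omega_m-\omega_n|}\big)\,\langle e_m,\Lambda_0e_n\rangle\qquad(m\ne n). \tag{10}$$

*Step 2: Commutator relations.* Assume statement 1. The functions $F_s$, $s\ge3$, span all functions on any finite subset of $(0,1)$. To see this, suppose that $\sum_pc_pF_s(p)=0$ for all $s$. Letting $s\to\infty$ gives $\sum_pc_pp=0$. Subtracting yields

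$$\sum_pc_p(1-p^2)\frac{p^{s-1}}{1-p^s}=0\qquad\text{for all }s.$$

The largest $p$ with $c_p\neq0$ would dominate this sum, so all $c_p$ vanish.

Taking linear combinations of (10), we obtain diagonal matrices $\Lambda_1,\Lambda_2,\Lambda_3$ with

$$\langle e_m,\Lambda_ie_n\rangle=(\omega_m-\omega_n)^{2i}\langle e_m,\Lambda_0e_n\rangle\qquad(m\ne n).$$

With $\operatorname{ad}\Lambda=H\Lambda-\Lambda H$, it follows that

$$\operatorname{ad}^3\Lambda_i=\operatorname{ad}\Lambda_{i+1}\qquad(i=0,1,2). \tag{11}$$

This is a weak form of the relation of Dolan and Grady (1982). It has two consequences for $i\le2$.

- The matrix $\operatorname{ad}^3\Lambda_i$ is tridiagonal.
- If $\operatorname{ad}^2\Lambda_i$ is a polynomial in $H$ plus a diagonal matrix, then $\Lambda_{i+1}$ equals that diagonal matrix up to a multiple of the identity. This is because a diagonal matrix commuting with $H$ is scalar.

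*Step 3: Solving the relations.* Let $\Lambda$ be diagonal, with increments $d_k=\Lambda_{k+1,k+1}-\Lambda_{kk}$. The matrix $\operatorname{ad}^2\Lambda$ is symmetric, and direct multiplication gives

$$
\begin{aligned}
(\operatorname{ad}^2\Lambda)_{kk}&=2(v_{k-1}d_{k-1}-v_kd_k),\\
(\operatorname{ad}^2\Lambda)_{k,k+1}&=w_k(q_{k+1}-q_k)d_k,\\
(\operatorname{ad}^2\Lambda)_{k,k+2}&=w_kw_{k+1}(d_{k+1}-d_k),\\
(\operatorname{ad}^3\Lambda)_{k,k+2}&=w_kw_{k+1}\{(q_{k+2}-q_k)(d_{k+1}-d_k)+(q_{k+2}-q_{k+1})d_{k+1}-(q_{k+1}-q_k)d_k\},\\
(\operatorname{ad}^3\Lambda)_{k,k+3}&=w_kw_{k+1}w_{k+2}(d_{k+2}-2d_{k+1}+d_k).
\end{aligned}
$$

For $\Lambda_0$ we have $d_k=1$, so the fourth formula forces $q_k=q_0+ck$ for some $c$. That formula then reduces to $3c\,w_kw_{k+1}(d_{k+1}-d_k)$. Hence the diagonals of $\Lambda_1$ and $\Lambda_2$ are polynomials in $k$ of degree at most two, and they are affine if $c\neq0$. Since $\operatorname{ad}^2\Lambda_0-cH$ is diagonal,

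$$(\Lambda_1)_{kk}=2(v_{k-1}-v_k)+cq_k+\text{const}. \tag{12}$$

Let $\kappa$ be the constant second difference of this sequence.

**Case 1: $\kappa=0$.** By (12), $v_k$ is a polynomial of degree at most two on $\{-1,\dots,\ell\}$. It vanishes at both ends, so $v_k=\beta(\ell-k)(k+1)$ with $\beta>0$. Choose $\lambda,\mu>0$ with $\lambda\mu=\beta$ and $\mu-\lambda=c$. Then $H$ differs by a multiple of the identity from the matrix of the uncoupled chain with rates $\lambda,\mu$. Both have top eigenvalue zero, so they are equal. Since $H$ determines $\sqrt\pi$, and hence $G$, the chain is uncoupled.

**Case 2: $\kappa\ne0$.** Then $c=0$. By (12), $v_k$ agrees on $\{-1,\dots,\ell\}$ with a cubic whose leading coefficient is $-\kappa/12$. The increments $d_k$ of $\Lambda_1$ are affine with slope $\kappa$, and $\operatorname{ad}^2\Lambda_1-\kappa(H+q_0\mathrm{Id})^2$ is diagonal. Therefore

$$(\Lambda_2)_{kk}=2(v_{k-1}d_{k-1}-v_kd_k)-\kappa(v_{k-1}+v_k)+\text{const}.$$

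The right side is a cubic with leading coefficient $5\kappa^2/6\ne0$. It can agree with a polynomial of degree at most two on $\{0,\dots,\ell\}$ only if $\ell=2$. Then $c=0$ reads $2\lambda_0=\lambda_1+\mu_1=2\mu_2$. This proves statement 2.

*Step 4: The converse.* Uncoupled chains are covered by Theorem 2.3. In the exceptional case, $H+q_0\mathrm{Id}$ has eigenvalues $0,\pm\omega$ and anticommutes with $\chi=\operatorname{diag}(1,-1,1)$. So in the eigenbasis, the only non-zero off-diagonal entries of $\chi$ are those linking $e_0$ and $e_2$. For a suitable $c'$, the diagonal matrix $\Lambda=F_s(e^{-\Delta\omega})\Lambda_0+c'\chi$ therefore satisfies (10) in place of $\Lambda^{(s)}$.

By its definition, $\Lambda^{(s)}$ satisfies (10) for $n=0$. Thus $(\Lambda^{(s)}-\Lambda)\sqrt\pi$ is a multiple of $\sqrt\pi$, and $\Lambda^{(s)}-\Lambda$ is scalar. Hence (10) holds for all $m\neq n$. ∎

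*Proof of Corollary 2.10.* The sum of the VND chain is Markovian. Its transition matrix $Q_\delta$ is strictly positive, is polynomial in $\delta$, and equals $\mathrm{Id}+\delta G+O(\delta^2)$. By (4), a defect is a rational function of the transition matrix, with no poles at strictly positive stochastic matrices.

Theorem 2.9 provides $s$ and $\phi$ whose defect is non-zero at $e^G$. Since $(Q_{1/m})^m\to e^G$, there is an $m$ for which the defect at $(Q_\delta)^m$ is a non-zero rational function of $\delta$. Outside its finitely many zeros, the subsampled process $(S_{mn})_n$ violates the sum rule. ∎

## Appendix B Proofs of Section 3

*Proof of Theorem 3.1.* Let $|j|\ge2$. The variable $\nabla_jY$ is centred, has standard deviation at most $2\sigma$, and is separated in time from $[0,s]$ by at least $|j|$. Hence $|\mathbb E[\phi(Y_0,Y_s)\nabla_jY]|\le2\sigma M\gamma^{|j|}$. So the defect converges absolutely, and the bias of $\widehat\Xi$ is at most $4\sigma R\gamma^{N+1}$.

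The sum in $\Phi_k$ is centred and has $4N+2$ terms at distinct times. Thus $\mathbb E\Phi_k^2\le(4N+2)\,2R\sigma^2$. Each $\Phi_k$ depends on $w$ consecutive observations, so $\sum_{n\in\mathbb Z}|\operatorname{Corr}(\Phi_0,\Phi_n)|\le2(w+R)$. Consequently $\operatorname{Var}\widehat\Xi$ is at most the first term of $\tau_K^2$.

This proves the mean square bound. Markov's inequality gives $\mathbb P(|\widehat\Xi-\Xi^Y_s(\phi)|>\tau_K/\sqrt\alpha)\le\alpha$. Both assertions follow, the first by Theorem 2.3. ∎

*Proof of Corollary 3.2.* Let $G_\epsilon$ and $\pi_\epsilon$ be the generator and stationary law of the network. The entries of $P_\epsilon=e^{\Delta G_\epsilon}$ are bounded away from zero for $|\epsilon|\le\epsilon_0$. Doeblin's condition gives $|P_\epsilon^n(x,y)/\pi_\epsilon(y)-1|\le M\gamma^n$ with common constants. This bounds the maximal correlations, and adding white noise does not increase them. The recordings therefore lie in a common class $\mathcal M$. The power statement follows from Theorems 2.8(2) and 3.1.

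For the converse, the relative entropy between the laws of $(X(t))_{0\le t\le K\Delta}$ under $\epsilon$ and under $0$ is

$$\mathrm{KL}(\pi_\epsilon\|\pi_0)+K\Delta\sum_{x\ne y}\pi_\epsilon(x)\Big\{G_\epsilon(x,y)\log\frac{G_\epsilon(x,y)}{G_0(x,y)}-G_\epsilon(x,y)+G_0(x,y)\Big\},$$

where the sum runs over the allowed transitions. This is $O(K\epsilon^2)$. If $\epsilon=o(K^{-1/2})$, Pinsker's inequality shows that the total variation distance tends to zero. ∎
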